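\documentclass[11pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\lmax}{\lambda_{\max}}

\title[Exact deviation rates for tridiagonal matrices]{Exact large deviation rates for the top eigenvalue of tridiagonal matrices with a vanishing random diagonal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the top eigenvalue of the discrete Schr\"odinger operator on $N$ sites whose i.i.d.\ potential is multiplied by $N^{-\alpha}$, $\alpha>0$. We find the exact logarithmic asymptotics of the probability that it lies below a fixed level $\lambda<2$, for two classes of laws. If the left tail of the potential is of Weibull type with exponent $\beta>0$, the speed is $N^{1+\alpha\beta}$ and the rate function is explicit. For $\beta<1$ it has infinitely many corners, and the conditioned potential is locally close, at most sites, to a periodic comb whose period jumps at these corners. If the left tail is polynomial, the speed is $N\log N$ and the rate function is a staircase. For an asymptotically exact power tail we also find the term of order $N$ away from the jumps of the staircase. Finally, for Weibull right tails we give the upper tail rate in variational form. This corrects an earlier formula when $\beta>1$. The main step is a sharp lower bound on the $\ell^\beta$ size of a potential that pushes the spectrum below $\lambda$.
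\end{abstract}

\maketitle

\section{Introduction}

Let $H_N^\infty$ be the $N\times N$ matrix with entries $1$ immediately above and below the diagonal and $0$ elsewhere. Given $\alpha>0$ and independent copies $\fa(1),\dots,\fa(N)$ of a real random variable $\fa$, we consider the random Schr\"odinger operator
\begin{equation}\label{model}
H_N^\alpha=H_N^\infty+\operatorname{diag}(V_1,\dots,V_N),\qquad V_n=N^{-\alpha}\fa(n),
\end{equation}
and write $\lambda_1(N)$ for its largest eigenvalue. Potentials that decay in space or vanish with the volume interpolate between localized and delocalized behavior \cite{KLS,KVV}. For centered potentials with light tails, \eqref{model} has a nontrivial scaling limit in the bulk at $\alpha=\frac12$ \cite{KVV} and at the edge at $\alpha=\frac32$ \cite{HanEdge}. The latter paper also finds both tails of the limiting top eigenvalue.

The spectrum of $H_N^\infty$ fills $[-2,2]$, so there are two large deviation problems: the upper tail $\lambda_1(N)>\lambda>2$ and the lower tail $\lambda_1(N)<\lambda<2$. Both were taken up by Han \cite{Han}, whose Theorem 1.1 is our starting point. (We use the numbering of the arXiv version.) That theorem treats the upper tail through a single large entry of the potential. For the lower tail it gives one-sided bounds, obtained from the Hoffman--Wielandt inequality. When the tails of $\fa$ are of order $e^{-Ct^\beta}$, the bound is $\exp(-cN^{\alpha\beta+1})$ for $\beta\ge2$, and $\exp(-cN^{\alpha\beta+c'})$ with a small $c'$ for $\beta<2$. When they are of order $t^{-\beta}$ with $\alpha\beta>1$, the bound is a negative power of $N$. The sharp lower tail is left open in \cite[Remark 1.2]{Han}.

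In this paper we determine the lower tail for both classes of laws and all $\alpha,\beta>0$. To lower the top eigenvalue the potential must act along the whole chain, and the question is how to do this at least cost. For Weibull tails with $\beta\ge1$ the cost is convex and a constant shift is optimal. For $\beta<1$ the cost is concave and favors a few high barriers, whose positions and heights must be optimized together. We show that equal barriers at equal integer distances are optimal, so that nothing is gained by mixing distances or modulating heights. For polynomial tails the probability turns out to be $\exp(-\Theta(N\log N))$. We also revisit the Weibull upper tail, where one large entry is optimal only if $\beta\le1$.

Deviations caused by a few large entries are well understood for Wigner matrices without Gaussian tails \cite{BC,Augeri} and for sparse graphs with Weibull weights \cite{GHN}. Dworaczek Guera and Memin \cite{DM} obtained edge large deviations for one-dimensional gases and tridiagonal matrices at high temperature, where again boundedly many entries are responsible. Exact lower tails are known for beta ensembles by Coulomb gas methods \cite{WZ}, and for the KPZ equation through the stochastic Airy operator \cite{Tsai}. These works do not cover the lower tail of \eqref{model}, for which we know of no improvement on \cite{Han}. The closest deterministic problem we know is that of Exner \cite{Exner}, who studied when equal spacing of point interactions optimizes the ground state. There the number of interactions and their common strength are prescribed. Here the number and the individual strengths are free, and the positions are confined to a lattice.

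\subsection{Statement of main results}

We first define the rate functions. For $\lambda>2$ and real $u\in\ell^2(\mathbb Z)$ let $Q_\lambda(u)=\sum_n(\lambda u_n^2-2u_nu_{n+1})$, and set
\begin{equation}\label{defI}
I_\beta(\lambda)=\Big(\inf_{u\neq0}\frac{Q_\lambda(u)}{\|u\|_q^2}\Big)^\beta,\qquad
q=\begin{cases}\infty,&\beta\le1,\\ 2\beta/(\beta-1),&\beta>1.\end{cases}
\end{equation}

Let $E_k=2\cos\frac{\pi}{k+1}$ be the top eigenvalue of $H_k^\infty$ for $k\ge1$, and put $E_0=-\infty$. For $\lambda<2$ let $K(\lambda)$ be the integer $K\geq1$ with
\[
E_{K-1}<\lambda\le E_K .
\]
For $\lambda\in(0,2)$ we always write $\lambda=2\cos\theta$ with $\theta\in(0,\frac\pi2)$. Then $k\le K(\lambda)$ means $k\theta<\pi$. Put
\[
w_1(\lambda)=2-\lambda,\qquad w_k(\lambda)=2\sin\theta\,\tan\frac{k\theta}{2}\quad(2\le k\le K(\lambda)).
\]
When $\lambda>0$ the second formula also gives $w_1$. Define
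\begin{equation}\label{defJ}
J_\beta(\lambda)=\min_{1\le k\le K(\lambda)}\frac{w_k(\lambda)^\beta}{k},
\end{equation}
and call $k$ an \emph{optimal period} if it attains the minimum. Convexity of the tangent gives $w_k\ge kw_1$, so $J_\beta(\lambda)=(2-\lambda)^\beta$ for $\beta\ge1$.

Finally, for $E_{K-1}<\lambda<E_K$ define two positive numbers by
\[
(s,\kappa)=(1,-\lambda)\ \text{ if }K=1,\qquad
(s,\kappa)=\Big(\frac{\sin\theta}{\sin K\theta},\,-2\cos K\theta\Big)\ \text{ if }K\ge2 .
\]
Let $\rho_\beta(\lambda)$ be the spectral radius on $L^\infty(0,\infty)$ of the operator
\begin{equation}\label{defT}
Tf(r)=s^{-\beta}\int_0^\infty\frac{\beta f(t)\,dt}{(\kappa+t+1/r)^{\beta+1}} .
\end{equation}
It is positive and finite by Lemma \ref{lem:transfer}.

\begin{theorem}\label{thm:main}
Let $\alpha,\beta,C>0$, and let $\lambda_1(N)$ be the top eigenvalue of \eqref{model}. All tail assumptions below refer to $t\to\infty$.
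\begin{enumerate}
\item (Weibull right tail) If $\log\PP(\fa>t)\sim-Ct^\beta$, then for every $\lambda>2$ the \textbf{upper tail} satisfies
\begin{equation}\label{upper}
\lim_{N\to\infty}\frac{\log\PP(\lambda_1(N)>\lambda)}{N^{\alpha\beta}}=-CI_\beta(\lambda).
\end{equation}
Here $I_\beta(\lambda)=(\lambda^2-4)^{\beta/2}$ if $\beta\le1$, and $0<I_\beta(\lambda)<(\lambda^2-4)^{\beta/2}$ if $\beta>1$.

\item (Weibull left tail) If
\begin{equation}\label{weibull}
\log\PP(\fa<-t)\sim-Ct^\beta,
\end{equation}
then for every $\lambda<2$ the \textbf{lower tail} satisfies
\begin{equation}\label{lower}
\lim_{N\to\infty}\frac{\log\PP(\lambda_1(N)<\lambda)}{N^{1+\alpha\beta}}=-CJ_\beta(\lambda).
\end{equation}

\item (Polynomial left tail) If $\log\PP(\fa<-t)\sim-\beta\log t$, then for every $\lambda<2$ the \textbf{lower tail} satisfies, with $K=K(\lambda)$,
\begin{equation}\label{poly1}
\lim_{N\to\infty}\frac{\log\PP(\lambda_1(N)<\lambda)}{N\log N}=-\frac{\alpha\beta}{K}.
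\end{equation}
If moreover $\PP(\fa<-t)\sim Ct^{-\beta}$ and $\lambda\neq E_K$, then
\begin{equation}\label{poly2}
\log\PP(\lambda_1(N)<\lambda)=-\frac{\alpha\beta}{K}N\log N+\frac NK\log\big(C\rho_\beta(\lambda)\big)+o(N).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
No case needs an assumption on the opposite tail of $\fa$. The upper bounds on the probabilities in \eqref{lower} and \eqref{poly1} use only an upper bound on $\PP(\fa<-t)$. They therefore hold under the hypotheses of \cite[Theorem 1.1]{Han}: the first in its Weibull case, and the second in its sub-critical, critical and randomness dominating cases. Theorem \ref{thm:main} shows that they cannot be improved under those hypotheses. We do not treat the second, orthogonally invariant model of \cite{Han}.
\end{remark}

\begin{remark}
In \cite[(1.11)]{Han} the upper tail rate is stated to be $C(\lambda^2-4)^{\beta/2}$ for all $\beta>0$. By case (1) this is correct exactly when $\beta\le1$. In particular it fails for Gaussian potentials. The discrepancy comes from \cite[(2.6)--(2.7)]{Han}, where the exponent in the probability of two large entries is squared instead of doubled.
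\end{remark}

\begin{remark}\label{rem:corners}
Let $\beta<1$, and let $x_\beta\in(0,\pi)$ solve $\sin x_\beta=\beta x_\beta$. The function $\tan^\beta(x/2)/x$ has logarithmic derivative $\beta/\sin x-1/x$. It thus decreases strictly on $(0,x_\beta]$ and increases strictly on $[x_\beta,\pi)$, and an optimal period is one of the integers adjacent to $x_\beta/\theta$.

Next, $\partial_\theta\log w_k=\cot\theta+k/\sin k\theta$ is strictly increasing in $k$. So $w_{k+1}/w_k$ increases from $\frac{k+1}{k}$ to $\infty$ on $0<\theta<\frac\pi{k+1}$, and it crosses $(\frac{k+1}k)^{1/\beta}$ transversally at a single point $\theta_k$. Necessarily $k\theta_k<x_\beta<(k+1)\theta_k$, so $\theta_k\downarrow0$. At $\lambda=2\cos\theta_k$ the optimal period jumps from $k$ to $k+1$, and $J_\beta$ has a corner. The first corner is at $\lambda=2/(2^{1/\beta}-1)$.
\end{remark}

The period can be seen in the potential itself. We call a site $n$ \emph{$(\epsilon,L)$-regular} for a vector $W\in\mathbb R^N$ if $L<n\le N-L$ and there are an optimal period $k$ and an integer $p$ such that
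\[
\big|W_i-w_k(\lambda)\mathbf 1_{\{i\equiv p\ (\mathrm{mod}\ k)\}}\big|<\epsilon\qquad\text{whenever }|i-n|\le L .
\]

\begin{theorem}\label{thm:crystal}
Assume \eqref{weibull}, and fix $\lambda<2$, $\epsilon>0$ and $L\in\mathbb N$. Conditionally on $\lambda_1(N)<\lambda$, with probability tending to one, at least $(1-\epsilon)N$ sites are $(\epsilon,L)$-regular for $(-V_1,\dots,-V_N)$.
\end{theorem}

The level $\lambda$ may also approach the edge. For $\beta<1$ put $c_\beta=(2\tan(x_\beta/2))^\beta/x_\beta$.

\begin{theorem}\label{thm:edge}
Assume \eqref{weibull}, and assume that the positive part of $\fa$ has all moments. Let $\delta_N\to0$ with $\delta_N\ge N^{-c}$ for some $c<\min(\alpha,2)$. Then
\begin{equation}\label{edge}
\log\PP(\lambda_1(N)<2-\delta_N)\sim-CN^{1+\alpha\beta}\cdot
\begin{cases}\delta_N^{\beta},&\beta\ge1,\\ c_\beta\,\delta_N^{(1+\beta)/2},&\beta<1.\end{cases}
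\end{equation}
\end{theorem}

The exponent $\min(\alpha,2)$ cannot be increased under these assumptions. If $\fa\le-1$ almost surely, then $\lambda_1(N)\le E_N-N^{-\alpha}$. For $c>\min(\alpha,2)$ the event $\lambda_1(N)<2-N^{-c}$ is then certain for large $N$.

\subsection{Plan of the paper}
Section \ref{sec:main} solves the deterministic optimization problem and then proves Theorem \ref{thm:main} case by case. Section \ref{sec:rest} contains the proofs of Theorems \ref{thm:crystal} and \ref{thm:edge}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

We identify a vector with the corresponding diagonal matrix, write $\lmax$ for the top eigenvalue, and put $x_\pm=\max(\pm x,0)$. A vector $W\in[0,\infty)^N$ is \emph{$\lambda$-admissible} if $\lmax(H_N^\infty-W)<\lambda$. Restrictions of an admissible vector to subintervals are admissible. If $\lambda_1(N)<\lambda$, then $W_n=(V_n)_-$ is $\lambda$-admissible. The Weibull lower tail rests on the following lemma.

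\begin{lemma}\label{lem:det}
Let $\lambda<2$ and $\beta>0$.
\begin{enumerate}
\item If $k\le K(\lambda)$ and $W_n=w_k(\lambda)\mathbf 1_{\{k\mid n\}}$, then $\lmax(H_N^\infty-W)\le\lambda$.
\item There is $B=B(\beta,\lambda)$ such that, for every $N$ and every $\lambda$-admissible $W$,
\[
\sum_{n=1}^NW_n^\beta\ge NJ_\beta(\lambda)-B .
\]
\end{enumerate}
\end{lemma}

We prepare the proof by a change of variables. If $W$ is admissible, then $\lambda+W-H_N^\infty$ is positive definite. The ratios $r_1,\dots,r_N$ of its consecutive leading principal minors are therefore positive, and they satisfy
\begin{equation}\label{riccati}
\lambda+W_n=r_n+\frac1{r_{n-1}},\qquad \frac1{r_0}:=0 .
\end{equation}
For $\lambda=2\cos\theta\in(0,2)$ we pass to Pr\"ufer phases, in the spirit of \cite{KLS}. Define $x_n,y_n\in(-\frac\pi2,\frac\pi2)$ by
\[
r_n=\cos\theta-\sin\theta\tan x_n,\qquad \frac1{r_{n-1}}=\cos\theta+\sin\theta\tan y_n .
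\]
Since $r_n=\cos(x_n+\theta)/\cos x_n$ is positive, we have $x_n+\theta<\frac\pi2$. Also $1/r_n=\cos\theta+\sin\theta\tan(x_n+\theta)$. Hence
\begin{equation}\label{phase}
W_n=\sin\theta\,(\tan y_n-\tan x_n),\qquad x_n\le y_n,\qquad y_{n+1}=x_n+\theta\quad(n<N).
\end{equation}
Thus the phase advances by $\theta$ along each edge, and the potential has to push it back. We will use the identity
\begin{equation}\label{tan}
\tan y-\tan x=\frac{2\sin(y-x)}{\cos(y-x)+\cos(x+y)} .
\end{equation}

We want to bound the cost of each push from below by a quantity that telescopes. This device is familiar from the effective potentials of Frenkel--Kontorova chains \cite{CG}. The next two lemmas construct such a quantity for our concave cost. In both, $0<\beta<1$ and $\tau=\theta/2\in(0,\frac\pi4)$. Set
\[
\gamma(x)=\begin{cases}\tan^\beta x,&0\le x<\frac\pi2,\\ +\infty,&x\ge\frac\pi2,\end{cases}
\qquad j=\min_{k\ge1}\frac{\gamma(k\tau)}{k\tau},\qquad G(x)=\gamma(x)-jx .
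\]
Then $G(k\tau)\ge0$ for all integers $k\ge0$. For $k\ge1$, equality holds exactly at the optimal periods. Moreover
\begin{equation}\label{Jj}
J_\beta(\lambda)=c_0\,j\theta,\qquad c_0:=2^{\beta-1}\sin^\beta\theta .
\end{equation}

\begin{lemma}\label{lem:two}
Fix $\sigma>0$ and let $F(d)=G(d)+G(\sigma-d)$. If $0\le d_1<d<d_2\le\sigma/2$, then $F(d)\ge\min\{F(d_1),F(d_2)\}$, and the inequality is strict when $F(d)<\infty$. In particular, if $x,y\ge0$ and $x+y=2k\tau$ for an integer $k\ge1$, then
\begin{equation}\label{dimer}
G(x)+G(y)\ge0 .
\end{equation}
For $x,y>0$, equality in \eqref{dimer} forces $x=y=k\tau$.
\end{lemma}

\begin{proof}
If $\sigma\ge\pi$ then $F\equiv\infty$, so let $\sigma<\pi$. On the interval $(\sigma-\frac\pi2)_+<d\le\frac\sigma2$, the derivative $F'(d)$ has the sign of
\[
\ell(d)=\log\gamma'(d)-\log\gamma'(\sigma-d),
\]
and $\ell(\sigma/2)=0$. From $\gamma'(x)=2\beta\gamma(x)/\sin2x$ we get $(\log\gamma')'(x)=2(\beta-\cos2x)/\sin2x$. Therefore
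\[
\ell'(d)=\frac{4\sin\sigma\,\big[\beta\cos(\sigma-2d)-\cos\sigma\big]}{\sin2d\,\sin(2\sigma-2d)} .
\]

If $\sigma\ge\frac\pi2$, the bracket is positive. Then $F$ decreases strictly on this interval and is infinite to the left of it.

If $\sigma<\frac\pi2$, the bracket is strictly increasing in $d$. So $\ell$ first decreases and then increases, strictly in both phases, either of which may be empty. As $\ell(\sigma/2)=0$, there is $d_*\in[0,\sigma/2]$ with $\ell>0$ on $(0,d_*)$ and $\ell<0$ on $(d_*,\sigma/2)$. The continuous function $F$ thus increases strictly on $[0,d_*]$ and decreases strictly on $[d_*,\sigma/2]$.

This proves the first assertion. For the rest take $\sigma=2k\tau$, and note that $F(0)=G(2k\tau)\ge0$ and $F(k\tau)=2G(k\tau)\ge0$.
\end{proof}

\begin{lemma}\label{lem:cal}
There is a continuous, odd, $2\tau$-periodic function $\psi$ such that, with $\Psi(x)=jx+\psi(x)$,
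\[
D(x,y):=2^{1-\beta}(\tan y-\tan x)^\beta-\Psi(y)+\Psi(x)\ge0\qquad\text{for }-\tfrac\pi2<x\le y<\tfrac\pi2 .
\]
If $x<y$ and $D(x,y)=0$, then $x=-y$ and $\psi(y)=G(y)$.
\end{lemma}

\begin{proof}
As computed in Remark \ref{rem:corners}, $\gamma(x)/x$ first decreases and then increases. So $\{G<0\}$ is an interval, possibly empty. It contains no multiple of $\tau$, and hence lies in one cell $[m\tau,(m+1)\tau]$ with $m\ge0$. On this cell set $\psi=\min(G,0)$. This function is continuous and vanishes at both endpoints. It therefore has a unique odd $2\tau$-periodic extension to $\mathbb R$, which is continuous.

\emph{Step 1: $\Psi\le\gamma$ on $[0,\infty)$.} We must show $\psi\le G$. This is clear on the $m$-th cell. Let $x\in[l\tau,(l+1)\tau]$ with $l\ne m$, $l\geq 0$, so that $G(x)\ge0$. If $l-m$ is even, then $\psi(x)\le0$. If $l-m$ is odd, then $y=(l+m+1)\tau-x$ lies in the $m$-th cell and
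\[
\psi(x)=-\psi(y)=\max(-G(y),0)\le G(x)
\]
by \eqref{dimer}.

\emph{Step 2: for $0\le x\le y\le\tau$,}
\begin{equation}\label{cell}
\Psi(y)-\Psi(x)\le(\tan y-\tan x)^\beta .
\end{equation}
Suppose first that $m=0$, so that $\Psi(x)=\min(\gamma(x),jx)$ on $[0,\tau]$. Fix $y$ and consider $\phi(x)=\Psi(x)+(\tan y-\tan x)^\beta$ on $[0,y]$. We have $\phi(y)=\Psi(y)$. At every $x$ with $\Psi(x)=\gamma(x)$, including $x=0$, subadditivity of $t^\beta$ gives $\phi(x)\ge\gamma(y)\ge\Psi(y)$. The remaining points form open intervals on which $\Psi$ is linear and $\phi$ is concave. So $\phi\ge\Psi(y)$ there as well.

Now let $m\ge1$. Put $(x',y')=(m\tau+x,m\tau+y)$ if $m$ is even, and $(x',y')=((m+1)\tau-y,(m+1)\tau-x)$ if $m$ is odd. These points lie in the $m$-th cell, and
\[
y'-x'=y-x=:d,\qquad \psi(y')-\psi(x')=\psi(y)-\psi(x).
\]
We claim that $\psi(y')-\psi(x')\le G(d)$. Note that $G\ge0$ on $[0,\tau]$, so the claim is clear if $\psi(x')=0$. Otherwise $\psi(x')=G(x')$. Since $0\le d\le y'-m\tau\le y'/2$, Lemma \ref{lem:two} with $\sigma=y'$ gives
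\[
G(d)+G(x')\ge\min\{G(y'),\,G(y'-m\tau)+G(m\tau)\}\ge\min\{G(y'),0\}=\psi(y').
\]
The claim follows. Hence $\Psi(y)-\Psi(x)\le\tan^\beta(y-x)\le(\tan y-\tan x)^\beta$.

\emph{Step 3: conclusion.} Let $x<y$. If $|x+y|>2\tau$, translate both points by a multiple of $2\tau$ so that $|x+y|\le2\tau$. They stay in $(-\frac\pi2,\frac\pi2)$, the increment of $\Psi$ is unchanged, and $D$ decreases strictly by \eqref{tan}. Also $D(-y,-x)=D(x,y)$. It is therefore enough to prove both assertions when $0\le x+y\le2\tau$. There are three cases.

If $x\le0$, Step 1 and strict concavity of $t^\beta$ give
\[
\Psi(y)-\Psi(x)\le\gamma(y)+\gamma(-x)\le2^{1-\beta}(\tan y-\tan x)^\beta .
\]
Equality throughout requires $-x=y$ and $\Psi(y)=\gamma(y)$.

If $0<x<y\le\tau$, then $D(x,y)>0$ by \eqref{cell}, because $2^{1-\beta}>1$.

In the remaining case $0<x<\tau<y<2\tau$. The symmetries of $\psi$ give $\Psi(y)-\Psi(\tau)=\Psi(\tau)-\Psi(2\tau-y)$. We apply \eqref{cell} twice, then strict convexity of the tangent on $[0,\frac\pi2)$, and then concavity of $t^\beta$:
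\begin{align*}
\Psi(y)-\Psi(x)&\le(\tan\tau-\tan x)^\beta+(\tan\tau-\tan(2\tau-y))^\beta\\
&<(\tan\tau-\tan x)^\beta+(\tan y-\tan\tau)^\beta\le2^{1-\beta}(\tan y-\tan x)^\beta.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:det}]
(1) Let $u\equiv1$ if $k=1$. If $k\ge2$, let $u$ be the $k$-periodic sequence with $u_n=\cos((n-\frac k2)\theta)$ for $0\le n\le k$. It is positive because $k\theta<\pi$. In both cases $u_{n-1}+u_{n+1}=(\lambda+W_n)u_n$ on $\mathbb Z$. For $k\geq2$ and $k\mid n$ this is the identity
\[
2\cos\big((\tfrac k2-1)\theta\big)=\big(2\cos\theta+2\sin\theta\tan\tfrac{k\theta}2\big)\cos\tfrac{k\theta}2 .
\]
For $f\in\mathbb R^N$, sum the inequalities $2f_nf_{n+1}\le f_n^2u_{n+1}/u_n+f_{n+1}^2u_n/u_{n+1}$. This gives $\langle f,H_N^\infty f\rangle\le\sum_n(\lambda+W_n)f_n^2$.

(2) \emph{Case A: $\beta=1$, or $\beta<1$ and $\lambda\le0$.} Here $J_\beta(\lambda)=(2-\lambda)^\beta$. Put
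\[
f(r)=\tfrac12(2r-\lambda)^\beta+\tfrac12(2/r-\lambda)^\beta .
\]
This function tends to infinity at $0$ and $\infty$, and has the unique minimum $f(1)=(2-\lambda)^\beta$. That is clear for $\beta=1$. For $\lambda\le0$ it follows from the arithmetic-geometric mean inequality and $(2r-\lambda)(2/r-\lambda)\ge(2-\lambda)^2$. By \eqref{riccati} and concavity,
\[
W_n^\beta\ge\tfrac12(2r_n-\lambda)^\beta+\tfrac12(2/r_{n-1}-\lambda)^\beta .
\]
We sum over $n$. The two unpaired boundary terms add up to at least $-2$, so
\begin{equation}\label{defectA}
\sum_{n=1}^NW_n^\beta\ge(N-1)J_\beta(\lambda)-2+\sum_{n=1}^{N-1}\big(f(r_n)-f(1)\big).
\end{equation}

\emph{Case B: $\beta<1$ and $0<\lambda<2$.} By \eqref{phase},
\[
W_n^\beta=c_0\big[D(x_n,y_n)+\Psi(y_n)-\Psi(x_n)\big],\qquad \Psi(y_{n+1})-\Psi(x_n)=j\theta .
\]
Summing and using \eqref{Jj}, we obtain
\begin{equation}\label{defectB}
\sum_{n=1}^NW_n^\beta=(N-1)J_\beta(\lambda)+c_0\big(\Psi(y_1)-\Psi(x_N)\big)+c_0\sum_{n=1}^ND(x_n,y_n).
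\end{equation}
The function $\Psi$ is bounded on $[-\frac\pi2,\frac\pi2]$, and $D\ge0$ by Lemma \ref{lem:cal}.

\emph{Case C: $\beta>1$.} Combine the case $\beta=1$ with $\frac1N\sum W_n^\beta\ge(\frac1N\sum W_n)^\beta$.
\end{proof}

We turn to the probabilistic estimates. The upper tail uses the duality, going back to Keller \cite{Keller}, between eigenvalue bounds and interpolation inequalities. See \cite{ILZ} for lattice versions.

\begin{proof}[Proof of Theorem \ref{thm:main}, case (1)]
The infimum in \eqref{defI} is at least $\lambda-2$ and is concave in $\lambda$. So $I_\beta$ is positive and continuous on $(2,\infty)$.

Fix an integer $L$ with $\lambda'=\lambda-2/L>2$. Suppose $\lambda_1(N)>\lambda$, and let $f$ be a normalized top eigenvector. Since $\sum2|f_nf_{n+1}|\le2$, some residue class of $n$ modulo $L$ contributes at most $2/L$ to this sum. Deleting the corresponding edges leaves a block diagonal matrix with top eigenvalue above $\lambda'$. Hence there is $u\ne0$, supported in an interval $\Delta$ of $L$ sites, with
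\[
Q_{\lambda'}(u)<\sum_{n\in\Delta}(V_n)_+u_n^2\le\Big(\sum_{n\in\Delta}(V_n)_+^\beta\Big)^{1/\beta}\|u\|_q^2 .
\]
The last step is H\"older's inequality if $\beta>1$, and $\|\cdot\|_1\le\|\cdot\|_\beta$ if $\beta\le1$. For $0<C'<C$, a union bound and Markov's inequality now give
\[
\PP(\lambda_1(N)>\lambda)\le N\big(\EE e^{C'\fa_+^\beta}\big)^L\exp\big(-C'N^{\alpha\beta}I_\beta(\lambda')\big),
\]
and the expectation is finite. Let $N\to\infty$, then $L\to\infty$ and $C'\uparrow C$. This gives the upper bound in \eqref{upper}.

For the lower bound take $u$ supported in a fixed interval $[1,M]$ with $\|u\|_q=1$, and take $t>Q_\lambda(u)$. If $\beta>1$, put $v_n=t|u_n|^{q-2}$. If $\beta\le1$, let $v$ equal $t$ at one site where $|u_n|=1$, and zero elsewhere. In both cases $\sum v_nu_n^2=t$ and $\sum v_n^\beta=t^\beta$. For small $\epsilon>0$, the event that $V_n>v_n-\epsilon$ for all $n\le M$ forces $\lambda_1(N)>\lambda$. Its probability is at least $\exp(-(C+o(1))N^{\alpha\beta}t^\beta)$. By density and translation invariance, $t^\beta$ can be taken arbitrarily close to $I_\beta(\lambda)$.

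It remains to compare $I_\beta$ with $(\lambda^2-4)^{\beta/2}$. Let $g_n=z^{|n|}$ with $z=\frac12(\lambda-\sqrt{\lambda^2-4})$. The bilinear form of $Q_\lambda$ satisfies $Q_\lambda(u,g)=\sqrt{\lambda^2-4}\,u_0$. By Cauchy--Schwarz and translation invariance, $Q_\lambda(u)\ge\sqrt{\lambda^2-4}\,\|u\|_\infty^2$, with equality at $g$. This settles $\beta\le1$. For $\beta>1$, testing \eqref{defI} with $g$ gives
\[
I_\beta(\lambda)\le(\lambda^2-4)^{\beta/2}\Big(\frac{1-z^q}{1+z^q}\Big)^{\beta-1}<(\lambda^2-4)^{\beta/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, case (2)]
For $0<C'<C$ we have $\EE e^{C'\fa_-^\beta}<\infty$. So for every $b>0$,
\begin{equation}\label{chernoff}
\PP\Big(\sum_{n=1}^N(V_n)_-^\beta\ge Nb\Big)\le\exp\big(-C'bN^{1+\alpha\beta}+O(N)\big).
\end{equation}
Together with Lemma \ref{lem:det}(2), this gives the upper bound in \eqref{lower}.

Next let $\lambda'<\lambda$ and $k\le K(\lambda')$. Suppose that $V_n<-w_k(\lambda')$ whenever $k\mid n$, and $V_n<\lambda-\lambda'$ at all other sites. Then $\lambda_1(N)<\lambda$ by Lemma \ref{lem:det}(1). Thus, for any law of $\fa$,
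\begin{equation}\label{combprob}
\PP(\lambda_1(N)<\lambda)\ge\PP\big(\fa<-N^\alpha w_k(\lambda')\big)^{N/k}\ \PP\big(\fa<N^\alpha(\lambda-\lambda')\big)^N .
\end{equation}
The last factor is $e^{o(N)}$. Take $k$ optimal for $\lambda$ and $\lambda'\in(E_{k-1},\lambda)$. Letting $N\to\infty$ and then $\lambda'\uparrow\lambda$ gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, leading order in case (3)]
The lower bound in \eqref{poly1} follows from \eqref{combprob} with $k=K$ and $\lambda'\in(E_{K-1},\lambda)$.

For the upper bound, suppose $\lambda_1(N)<\lambda$. Then $W=V_-$ is $E_K$-admissible. Put $\delta=E_{K+1}-E_K$, and call $n$ a barrier if $W_n>\delta$. Any $K+1$ consecutive sites contain a barrier, since otherwise the corresponding submatrix of $H_N^\infty-W$ would have top eigenvalue at least $E_K$.

Let $Y_n=\max(1,\fa(n)_-)$, so that $Y_n\ge N^\alpha W_n$. We claim that consecutive barriers $p<p+g$ satisfy
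\begin{equation}\label{gap}
\prod_{p\le n<p+g}Y_n\ge c_1N^{\alpha g/K}
\end{equation}
for a constant $c_1=c_1(K)\in(0,1)$. If $g\le K$, this follows from $Y_p\ge\delta N^\alpha$. If $g=K+1$, place the normalized top eigenvector $\varphi$ of $H_K^\infty$ on the sites $p+1,\dots,p+K$. Apply the Cauchy--Schwarz inequality for the positive matrix $E_K+W-H_N^\infty$ to $\varphi$ and the unit vector at $p$. It gives
\[
0<\varphi_{p+1}^2\le(E_K+W_p)\sum_nW_n\varphi_n^2\le(1+2/\delta)\,W_p\max_{p<n\le p+K}W_n .
\]
The product in \eqref{gap} is then at least $c_1N^{2\alpha}$, and $2\ge g/K$. This proves the claim.

The first and last barriers are at distance at least $N-2K-1$. Multiplying the bounds \eqref{gap} gives $\prod_nY_n\ge c_1^NN^{\alpha(N-2K-1)/K}$. For $0<\beta'<\beta$ we have $\EE Y_1^{\beta'}<\infty$. Markov's inequality yields
\[
\log\PP(\lambda_1(N)<\lambda)\le-\frac{\alpha\beta'}KN\log N+O(N),
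\]
and we let $\beta'\uparrow\beta$.
\end{proof}

For the second term we integrate over the heights of the barriers. Let $\nu$ be the measure $\beta h^{-\beta-1}dh$ on $(0,\infty)$. For $E_{K-1}<\lambda<E_K$, let $\mathcal A_n(\lambda)$ be the set of $(h_1,\dots,h_n)$ for which the vector of length $(n+1)K-1$, equal to $h_i$ at site $iK$ and zero elsewhere, is $\lambda$-admissible. This set is increasing in each coordinate. We compute its measure by the Riccati substitution for random chains, as in \cite{Schmidt}.

\begin{lemma}\label{lem:transfer}
We have $\mathcal A_n(\lambda)\subset(s\kappa,\infty)^n$ and $\nu^{\otimes n}(\mathcal A_n(\lambda))^{1/n}\to\rho_\beta(\lambda)$. The function $\rho_\beta$ is continuous on $(E_{K-1},E_K)$, and $w_K(\lambda)^{-\beta}\le\rho_\beta(\lambda)\le(s\kappa)^{-\beta}$.
\end{lemma}

\begin{proof}
For $K\ge2$ the block $\lambda-H_{K-1}^\infty$ is positive definite. Its inverse has $(1,1)$ entry $\sin((K-1)\theta)/\sin K\theta$ and $(1,K-1)$ entry $s$. Also
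\[
\lambda-\frac{2\sin((K-1)\theta)}{\sin K\theta}=-s\kappa .
\]
So the Schur complement of $\lambda+W-H^\infty_{(n+1)K-1}$ onto the sites $iK$ is
\[
s\big(\operatorname{diag}(h_i/s-\kappa)-H_n^\infty\big).
\]
For $K=1$ this is the matrix itself. As in \eqref{riccati}, it is positive definite exactly when $h_i/s=\kappa+r_i+1/r_{i-1}$ with all $r_i>0$ and $1/r_0=0$. In particular
\[
(s(\kappa+2),\infty)^n\subset\mathcal A_n(\lambda)\subset(s\kappa,\infty)^n,\qquad s(\kappa+2)=w_K(\lambda).
\]
The map $r\mapsto h/s$ is injective and triangular, with Jacobian one. Therefore
\[
\nu^{\otimes n}(\mathcal A_n(\lambda))=s^{-\beta n}\int_{(0,\infty)^n}\prod_{i=1}^n\frac{\beta\,dr_i}{(\kappa+r_i+1/r_{i-1})^{\beta+1}}=\lim_{r\to\infty}T^n1(r)=\|T^n\| .
\]
The last step holds because the kernel in \eqref{defT} is positive and increasing in $r$. Gelfand's formula gives the limit, and the inclusions give the bounds. Replacing $\kappa$ by $\kappa'>\kappa$ multiplies the kernel by a factor between $(\kappa/\kappa')^{\beta+1}$ and $1$. This gives continuity.
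\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, second order in case (3)]
If two finite measures on $\mathbb R$ satisfy $\mu_1(t,\infty)\le\mu_2(t,\infty)$ for all $t$, then $\mu_1^{\otimes n}(A)\le\mu_2^{\otimes n}(A)$ for every increasing Borel set $A$. This follows by replacing one coordinate at a time. Put $p_N=CN^{-\alpha\beta}$. For fixed $\delta>0$,
\begin{equation}\label{tails}
\PP(-V_1>t)=(1+o(1))\,p_N\,\nu(t,\infty)\qquad\text{uniformly in }t\ge\delta .
\end{equation}
So the comparison applies, in both directions, to the law of $-V_1$ and $(1+o(1))p_N\nu$, both restricted to $(\delta,\infty)$.

For the lower bound, let $\lambda'\in(E_{K-1},\lambda)$ and $n=\lfloor N/K\rfloor$, so that $N\le(n+1)K-1$. Suppose that $(-V_K,-V_{2K},\dots,-V_{nK})\in\mathcal A_n(\lambda')$, and that $V_i<\lambda-\lambda'$ at the other sites. Then $\lambda_1(N)<\lambda$. By \eqref{tails} and Lemma \ref{lem:transfer}, this event has probability $(p_N\rho_\beta(\lambda'))^{N/K}e^{o(N)}$. Now let $\lambda'\uparrow\lambda$.

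For the upper bound, fix $\delta>0$ with $\lambda'=\lambda+\delta<E_K$, and let $S=\{i:V_i<-\delta\}$. If $\lambda_1(N)<\lambda$, then $W=-V\mathbf 1_S$ is $\lambda'$-admissible. Hence $S$ meets every interval of $K$ sites. The $|S|+1$ gaps of $S\cup\{0,N+1\}$ are thus at most $K$. They sum to $N+1$, so $|S|\ge N/K-1$.

Let $m_N=N/\sqrt{\log N}$. A union bound gives
\[
\PP(|S|>N/K+m_N)\le2^N\,\PP(V_1<-\delta)^{N/K+m_N}=p_N^{N/K}e^{-\alpha\beta N\sqrt{\log N}+O(N)},
\]
which is negligible. If $|S|\le N/K+m_N$, at most $K(m_N+1)$ gaps are shorter than $K$. Such a set is determined by its size and by the positions and lengths of its short gaps. So there are $e^{o(N)}$ possibilities.

Fix one of them, $S_0$, and fix $n\ge1$. After discarding $O(nm_N)$ points, we can split $S_0$ into $N/(Kn)+o(N)$ disjoint groups of $n$ consecutive points, each with all $n+1$ adjacent gaps equal to $K$. Admissibility forces the heights in each group to lie in $\mathcal A_n(\lambda')$. Each discarded point still satisfies $-V_i>\delta$. By independence and \eqref{tails}, uniformly in $S_0$,
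\[
\PP(S=S_0,\ \lambda_1(N)<\lambda)\le p_N^{|S_0|}\,\nu^{\otimes n}(\mathcal A_n(\lambda'))^{N/(Kn)}\,e^{o(N)} .
\]
Moreover $p_N^{|S_0|}\le p_N^{N/K}e^{o(N)}$. Sum over $S_0$, and let $N\to\infty$, $n\to\infty$ and $\delta\to0$ in this order. Lemma \ref{lem:transfer} gives \eqref{poly2}.
\end{proof}

\section{Proofs of Theorems \ref{thm:crystal} and \ref{thm:edge}}\label{sec:rest}

Theorem \ref{thm:crystal} needs a description of the vectors that nearly attain the bound in Lemma \ref{lem:det}.

\begin{lemma}\label{lem:stable}
Given $\beta>0$, $\lambda<2$, $\epsilon>0$ and $L\in\mathbb N$, there is $\eta>0$ with the following property for all large $N$. If $W$ is $\lambda$-admissible and $\sum W_n^\beta\le N(J_\beta(\lambda)+\eta)$, then at least $(1-\epsilon)N$ sites are $(\epsilon,L)$-regular for $W$.
\end{lemma}

\begin{proof}
For $\beta\ge1$ the only optimal period is $1$, and Jensen's inequality reduces $\beta>1$ to $\beta=1$. So we are in Case A or Case B of the proof of Lemma \ref{lem:det}. Put $D_n=f(r_n)-f(1)$ in Case A, and $D_n=c_0D(x_n,y_n)$ in Case B. These numbers are nonnegative. By \eqref{defectA} and \eqref{defectB},
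\[
\sum_{n<N}D_n\le\eta N+O(1).
\]

We claim that there is an integer $R>L$, independent of $N$ and $W$, such that $n$ is regular whenever $R<n<N-R$ and $D_i\le1/R$ for all $|i-n|\le R$. Given this, at most $R(2R+1)\eta N+O(1)$ sites fail to be regular, which proves the lemma.

In Case A, a small $D_i$ forces $r_i$ to be close to $1$. By \eqref{riccati}, $W$ is then close to $2-\lambda$ on $[n-L,n+L]$, and the claim follows.

In Case B, suppose that the claim fails for every $R$, and shift each counterexample so that $n=0$. By \eqref{phase}, interior sites satisfy $\tan x_i\le\cot\theta$ and $\tan y_i\ge-\cot\theta$. If $D_i\le1$, then $\tan y_i-\tan x_i\geq0$ is bounded above. So $x_i$ and $y_i$ stay in a fixed compact subset of $(-\frac\pi2,\frac\pi2)$. Along a subsequence they converge, for each $i$, to a configuration $(x_i,y_i)_{i\in\mathbb Z}$ that satisfies \eqref{phase} and $D(x_i,y_i)=0$ for all $i$.

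In this limit the sites with $x_i<y_i$ meet every sufficiently long interval, because between them the phase increases by $\theta$ per step. At each such site, Lemma \ref{lem:cal} gives $x_i=-y_i$, $y_i>0$ and $G(y_i)=\psi(y_i)$. If $i<i+k$ are two consecutive such sites, then $y_i+y_{i+k}=2k\tau$. Since $\psi$ is odd and $2\tau$-periodic,
\[
G(y_i)+G(y_{i+k})=\psi(y_i)+\psi(y_{i+k})=0 .
\]
By Lemma \ref{lem:two}, $y_i=y_{i+k}=k\tau$ and $G(k\tau)=0$. Thus $k$ is optimal, the next gap is again $k$, and $W_i=2\sin\theta\tan k\tau=w_k(\lambda)$. The limiting potential is therefore a comb of optimal period. So the site $0$ is regular far enough along the subsequence, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crystal}]
Take $\eta$ from Lemma \ref{lem:stable} with $\epsilon/2$ in place of $\epsilon$. Choose $C'<C$ with $C'(J_\beta(\lambda)+\eta)>CJ_\beta(\lambda)$. By \eqref{chernoff} and \eqref{lower}, the conditional probability that $\sum(V_n)_-^\beta>N(J_\beta(\lambda)+\eta)$ tends to zero. So, with conditional probability tending to one, at least $(1-\epsilon/2)N$ sites are $(\epsilon/2,L)$-regular for $V_-$.

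The event $\{\lambda_1(N)<\lambda\}$ is decreasing in the independent variables $V_n$. By Harris' inequality \cite{Harris}, it is negatively correlated with every increasing event. Hence
\[
\PP(V_n>\epsilon/2\mid\lambda_1(N)<\lambda)\le\PP(\fa>N^\alpha\epsilon/2)\longrightarrow0 .
\]
By Markov's inequality, with conditional probability tending to one, at most $\epsilon N/2$ sites lie within distance $L$ of a site with $V_n>\epsilon/2$. Every other site that is $(\epsilon/2,L)$-regular for $V_-$ is $(\epsilon,L)$-regular for $-V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:edge}]
For $\lambda=2-\delta$ with $\delta\to0$ we have $\theta\sim\sqrt\delta$. If $\beta<1$, then $c_\beta$ is the minimum of $(2\tan(x/2))^\beta/x$ on $(0,\pi)$, so
\[
J_\beta(2-\delta)=\theta\sin^\beta\theta\,\min_{k\theta<\pi}\frac{(2\tan(k\theta/2))^\beta}{k\theta}\sim c_\beta\,\delta^{(1+\beta)/2}.
\]
For every $\beta$, the right side of \eqref{edge} is thus asymptotic to $-CR_N$, where $R_N=N^{1+\alpha\beta}J_\beta(2-\delta_N)$. Our assumptions give $N^\alpha\delta_N\to\infty$ and $N\sqrt{\delta_N}\to\infty$. Hence $R_N\to\infty$.

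Fix $c'\in(c,\alpha)$, and put $\epsilon_N=N^{-c'}$ and $\lambda^\pm=2-\delta_N\pm\epsilon_N$. Since $\epsilon_N=o(\delta_N)$, we have $J_\beta(\lambda^\pm)\sim J_\beta(2-\delta_N)$.

For the lower bound, use \eqref{combprob} with $\lambda'=\lambda^-$ and $k$ optimal for $\lambda^-$. As $N^\alpha w_k(\lambda^-)\ge N^\alpha\delta_N\to\infty$, the first factor is $\exp(-(C+o(1))R_N)$. The second factor is $\PP(\fa<N^{\alpha-c'})^N$. It tends to one because $\fa_+$ has all moments.

For the upper bound, suppose $\lambda_1(N)<2-\delta_N$. Then $W_n=-V_n\mathbf 1_{\{V_n<-\epsilon_N\}}$ is $\lambda^+$-admissible. Write $\lambda^+=2\cos\theta$ and $d_n=y_n-x_n$. By \eqref{phase} and \eqref{tan},
\[
\sum_{n=1}^Nd_n\ge(N-1)\theta-\pi\sim N\sqrt{\delta_N},\qquad W_n\ge2\sin\theta\tan(d_n/2).
\]
If $\beta<1$, this gives $W_n^\beta\ge c_\beta d_n\sin^\beta\theta$. If $\beta\ge1$, we use $W_n\ge d_n\sin\theta$ and Jensen's inequality. In both cases
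\[
\sum_{n=1}^N\fa(n)_-^\beta\,\mathbf 1_{\{\fa(n)<-N^{\alpha-c'}\}}=N^{\alpha\beta}\sum_{n=1}^NW_n^\beta\ge(1-o(1))R_N .
\]
For $0<C'<C$, assumption \eqref{weibull} gives
\[
\EE\exp\big(C'\fa_-^\beta\mathbf 1_{\{\fa<-N^{\alpha-c'}\}}\big)=1+o(1/N).
\]
By Markov's inequality, $\log\PP(\lambda_1(N)<2-\delta_N)\le-(C'-o(1))R_N$. Letting $C'\uparrow C$ finishes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Augeri} F. Augeri, \emph{Large deviations principle for the largest eigenvalue of Wigner matrices without Gaussian tails}, Electron. J. Probab. 21 (2016).

\bibitem{BC} C. Bordenave and P. Caputo, \emph{A large deviation principle for Wigner matrices without Gaussian tails}, Ann. Probab. 42 (2014).

\bibitem{CG} W. Chou and R. B. Griffiths, \emph{Ground states of one-dimensional systems using effective potentials}, Phys. Rev. B 34 (1986).

\bibitem{DM} C. Dworaczek Guera and R. Memin, \emph{Large deviations at the edge for 1D gases and tridiagonal random matrices at high temperature}, arXiv:2507.14008.

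\bibitem{Exner} P. Exner, \emph{An optimization problem for finite point interaction families}, arXiv:1906.01229.

\bibitem{GHN} S. Ganguly, E. Hiesmayr and K. Nam, \emph{Spectral large deviations of sparse random matrices}, arXiv:2206.06954.

\bibitem{Han} Y. Han, \emph{Deviation of top eigenvalue for some tridiagonal matrices under various moment assumptions}, arXiv:2312.12146.

\bibitem{HanEdge} Y. Han, \emph{Universal edge scaling limit of discrete 1d random Schr\"odinger operator with vanishing potentials}, arXiv:2306.17001.

\bibitem{Harris} T. E. Harris, \emph{A lower bound for the critical probability in a certain percolation process}, Proc. Cambridge Philos. Soc. 56 (1960).

\bibitem{ILZ} A. Ilyin, A. Laptev and S. Zelik, \emph{Sharp interpolation inequalities for discrete operators and applications}, arXiv:1407.0675.

\bibitem{Keller} J. B. Keller, \emph{Lower bounds and isoperimetric inequalities for eigenvalues of the Schr\"odinger equation}, J. Math. Phys. 2 (1961).

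\bibitem{KLS} A. Kiselev, Y. Last and B. Simon, \emph{Modified Pr\"ufer and EFGP transforms and the spectral analysis of one-dimensional Schr\"odinger operators}, Comm. Math. Phys. 194 (1998).

\bibitem{KVV} E. Kritchevski, B. Valk\'o and B. Vir\'ag, \emph{The scaling limit of the critical one-dimensional random Schr\"odinger operator}, Comm. Math. Phys. 314 (2012).

\bibitem{Schmidt} H. Schmidt, \emph{Disordered one-dimensional crystals}, Phys. Rev. 105 (1957).

\bibitem{Tsai} L.-C. Tsai, \emph{Exact lower tail large deviations of the KPZ equation}, arXiv:1809.03410.

\bibitem{WZ} S. Wang and Q. Zeng, \emph{Lower tail large deviations of the extreme eigenvalue of beta-ensembles}, arXiv:2611.41242.

\end{thebibliography}

\end{document}
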